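# Global Controllability and Mixing by Smooth Dynamic Feedback for General Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note characterizes the global controllability of a smooth nonlinear system by the behavior of one closed loop. We prove that a system on a connected manifold is globally controllable if and only if it is accessible in both time directions and some smooth, time-invariant dynamic feedback makes it ergodic for a smooth positive probability density. Four controller states always suffice: an angular integrator and a three-dimensional oscillator that does not depend on the system. For a controllable system, the closed loop can be made mixing, and even a Kolmogorov flow, exactly when no angle turns at unit speed under all inputs. No rank condition, compactness or noise is required. On a noncompact manifold a null set of solutions may escape in finite time, and this cannot always be avoided. For controllable affine systems on compact manifolds, we also determine all limit densities attainable with a compact controller.

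## 1. Introduction

A rank test settles the controllability of a linear system. No comparable test is available for the affine system

$$\dot x=f_0(x)+g(x)u. \tag{1}$$

There are criteria in codimension one [2], in the plane [3], and for regular input foliations [4]. For polynomial systems the problem has recently been reported to be undecidable (see the introduction of [5]). Liu and Zhang [1] showed that the general system

$$\dot x=f(x,u) \tag{2}$$

is globally controllable exactly when its affine extension

$$\dot x=f(x,y),\qquad \dot y=v \tag{3}$$

is. A general characterization should therefore be structural, and it should cover (1) and (2) together.

The main structural tool for systems with drift is recurrence. By the theorems of Lobry and Bonnard [6, 7], a recurrent drift and the Lie algebra rank condition imply controllability; see [8] for recent developments. In the opposite direction, controllability is known to imply mixing when the input is a suitable *noise*, as in Shirikyan's work [9].

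Deterministic results in this direction concern special classes. Nerurkar and Sussmann [10] use accessibility to construct ergodic cocycles of linear equations. Hu, Pesin and Talitskaya [11] construct Bernoulli flows on all compact manifolds of dimension at least three, which corresponds to full actuation. Deterministic controllers with prescribed long-run statistics are also the goal of ergodic coverage [12] and of thermostats in molecular dynamics. There, preserving the desired density is much easier than proving ergodicity, which invariant tori can destroy [13].

In this note we show that every smooth, globally controllable system (2) is made ergodic by a smooth deterministic controller with four states. We also identify the only obstruction to mixing. One of the four states is the integrator of [1], taken modulo one, and its role is to make the closed loop preserve a smooth measure. The other three form a fixed hyperbolic oscillator that replaces the noise. Its speed depends on the state of the plant, which allows us to treat noncompact manifolds.

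Section 2 collects definitions and the known results that we use. Section 3 contains the theorems and examples, Section 4 the proofs, and Section 5 the conclusion.

## 2. Preliminaries and Notations

Manifolds are smooth, connected, second countable and without boundary, and "smooth" means $C^\infty$. In (2), the state belongs to a manifold $M$ of dimension $n\ge1$, the input belongs to a manifold $\mathcal C$, and $f$ is smooth. In (1) and (3), $\mathcal C=\mathbb R^m$. We write $\mathbb T=\mathbb R/\mathbb Z$.

Let $R(x)$ be the set reachable from $x$ by piecewise constant controls, and let $R^-(x)=\{x':x\in R(x')\}$. The system is *(globally) controllable* if $R(x)=M$ for all $x$. It is *accessible* if $R(x)$ and $R^-(x)$ have nonempty interior for all $x$. Accessibility follows from controllability, and also from the Lie algebra rank condition.

A *clock* of (2) is a smooth map $\kappa:M\to\mathbb R/T\mathbb Z$, with $T>0$, such that $d\kappa(f(x,u))=1$ for all $x$ and $u$.

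A *dynamic feedback* with controller space $Z$ is given by smooth equations $u=h(x,w)$, $\dot w=k(x,w)$, where $w$ belongs to the manifold $Z$. We call it *ergodic* if there is a probability measure $\mu$ on $M\times Z$, with smooth positive density, such that:

- almost every closed-loop solution exists for all $t\in\mathbb R$;
- the resulting flow $\phi_t$ preserves $\mu$ and is ergodic.

Its *limit distribution* $\bar\mu$ is the image of $\mu$ under $(x,w)\mapsto(x,h(x,w))$. For bounded measurable $\varphi$ and almost every initial state,

$$\frac1T\int_0^T\varphi(x(t),u(t))\,dt\longrightarrow\int\varphi\,d\bar\mu .$$

If the flow is *mixing*, then also $\mathbb E\,\varphi(x(t),u(t))\to\int\varphi\,d\bar\mu$ for every absolutely continuous law of the initial state in $M\times Z$.

For vector fields $V=(V_1,\dots,V_l)$ and $t\in\mathbb R^l$, put $e^{tV}=e^{t_lV_l}\circ\dots\circ e^{t_1V_1}$. *Orbits* of a family of fields are defined using times of both signs. We use three known results.

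**(F1)** (Orbit theorem [14].) The orbits of a family of smooth vector fields are immersed submanifolds, and all iterated brackets of the family are tangent to them. A smooth field tangent to all the orbits preserves each of them.

**(F2)** (Normal reachability [15].) Suppose a family of smooth fields on a $d$-manifold is controllable. Then for any points $p,q$ there are fields $V_i$ of the family and times $t_i>0$ such that $e^{tV}p=q$ and $t\mapsto e^{tV}p$ has rank $d$ there.

When $p=q$ we call this a *regular loop* at $p$. One can then let $d$ of the times, denoted by $s$, vary and freeze the others, so that

$$(s,b)\longmapsto(b,e^{tV}b) \tag{4}$$

is a diffeomorphism onto $U\times U$ for some neighborhood $U$ of $p$.

**(F3)** (Rokhlin–Sinai theory; see [16] and [17, Ch. 18].) Let $S$ be an automorphism of a standard probability space. Its *Pinsker algebra* $\Pi$ is its largest factor of zero entropy. It contains the invariant sets, and it is the same for $S$ and $S^{-1}$. If the finite partitions $\mathcal P_k$ increase and generate the $\sigma$-algebra, then

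$$\Pi=\bigvee_k\ \bigcap_{j}\ \bigvee_{i\ge j}S^{-i}\mathcal P_k .$$

If $\Pi$ is trivial, then $S$ is mixing of all orders.

We call an ergodic feedback *Kolmogorov* if the Pinsker algebra of $\phi_1$ is trivial. Such a feedback is mixing.

## 3. Main Results and Examples

Let

$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad Q=(\mathbb T^2\times\mathbb R)\big/\big((\xi,r+1)\sim(A\xi,r)\big).$$

Thus $Q$ is a compact three-dimensional manifold.

**Theorem 1.**

1. *System (2) is globally controllable if and only if it is accessible and admits an ergodic dynamic feedback. The controller space can always be taken to be $\mathbb T\times Q$.*
2. *A globally controllable system admits a mixing dynamic feedback if and only if it has no clock. In that case the feedback on $\mathbb T\times Q$ can be taken to be Kolmogorov.*
3. *In both statements, the limit distribution can be placed in any weak neighborhood of the time average of any given periodic trajectory $(x(\cdot),u(\cdot))$ with piecewise constant control.*

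The closed loop has the form

$$\dot x=f(x,h(x,\theta)),\qquad \dot\theta=v(x,\theta)+\lambda(x)a(z),\qquad \dot z=\lambda(x)W(z), \tag{5}$$

with $\theta\in\mathbb T$ and $z\in Q$. To say which $h$ and $v$ can be used, consider on $B=M\times\mathbb T$ the fields

$$X=f(x,h(x,\theta))+v(x,\theta)\,\partial_\theta,\qquad Y=\partial_\theta .$$

Let $\sigma$ be a smooth positive probability measure on $M$, and put $\beta=\sigma\times d\theta$. We call the smooth triple $(h,v,\sigma)$ *balanced* if:

- **(B1)** $X$ has zero divergence with respect to $\beta$;
- **(B2)** $\int|XL|\,d\beta<\infty$ for some smooth proper function $L:M\to[0,\infty)$;
- **(B3)** $B$ is a single orbit of $\{X,Y\}$.

We denote by $\Sigma_h$ the system $\dot x=f(x,h(x,\theta))$ with input $\theta$.

**Theorem 2.** *There exist a smooth vector field $W$, a smooth function $a$ and a smooth positive probability measure $\nu$ on $Q$ with the following property. For every system (2) and every balanced triple, there is a smooth $\lambda:M\to[1,\infty)$ such that (5) is ergodic for $\mu=\beta\times\nu$ and has positive entropy. If $\Sigma_h$ has no clock, then (5) is Kolmogorov. If $M$ is compact, then $\lambda$ can be taken constant.*

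When $M$ is compact, (5) is a smooth flow on a compact manifold. All solutions are then global, and the input and each of its time derivatives are bounded. This is the counterpart of the bounded-input result in [1].

For affine systems the limit density can be prescribed.

**Corollary 3.** *Suppose that $M$ is a single orbit of $\{f_0,g_1,\dots,g_m\}$, as is the case when (1) is controllable. Let $\sigma$ be a smooth positive probability measure on $M$.*

*If $M$ is compact, then $\sigma$ is the limit distribution of $x$ under some ergodic feedback with compact controller space if and only if the linear equation*

$$\operatorname{div}_\sigma(f_0+g\alpha)=0 \tag{6}$$

*has a smooth solution $\alpha:M\to\mathbb R^m$.*

*For noncompact $M$, such a solution is sufficient provided that $(f_0+g\alpha)L$ is $\sigma$-integrable for some smooth proper $L\ge0$. In both cases, the feedback can be taken Kolmogorov, on $\mathbb T\times Q$, if (1) has no clock.*

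**Example 1.** Example 2 of [1] reduces to a planar vehicle of unit speed,

$$\dot x_1=\sin2\pi\theta,\qquad\dot x_2=\cos2\pi\theta .$$

Let $\sigma=e^{-U}dx$ be any smooth positive probability measure on $\mathbb R^2$, and put

$$v=\frac1{2\pi}\big(\sin2\pi\theta\;\partial_2U-\cos2\pi\theta\;\partial_1U\big).$$

A direct computation gives (B1). The function $L=\sqrt{1+|x|^2}$ gives (B2). The fields $X$, $Y$, $[Y,X]$ are independent, which gives (B3). There is no clock, since opposite velocities are available. Hence one smooth steering law makes almost every trajectory cover the plane with density $\sigma$, and it drives every absolutely continuous ensemble to $\sigma$.

**Example 2.** Consider $\dot q=p$, $\dot p=-\nabla U(q)+u$ on $\mathbb R^{2d}$. Assume that $U$ is smooth, that $U\to\infty$ at infinity, and that $e^{-U}$ is integrable. Let $H=|p|^2/2+U$.

The Gibbs measure $\sigma\propto e^{-H}dq\,dp$ satisfies (6) with $\alpha=0$, and we can take $L=H-\min H$. The rank condition holds, and there is no clock because the drift has a zero. Corollary 3 therefore gives, for every such potential, a smooth deterministic thermostat with four variables that is mixing and samples the Gibbs measure. By contrast, the Nosé–Hoover thermostat can fail to be ergodic even for the harmonic oscillator [13].

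The last two examples show that dynamic feedback and exceptional null sets are both needed in Theorem 1.

**Example 3.** Let $p:\mathbb R\to\mathbb R^n$ be smooth, vanish for $|y|\ge1$, and take all the values $\pm e_i$. The affine system $\dot x=p(y)$, $\dot y=v$ is of the form (3) and is controllable.

Under a smooth static feedback $v(x,y)$, the coordinate $x$ is constant and $y$ is monotone along any solution in the region $y>1$. Every trajectory therefore meets this region in at most two vertical segments, and none is dense. So static feedback is insufficient in every dimension, even for the extension (3).

**Example 4.** The system $\dot x_1=1$, $\dot x_2=\tanh u$ on $\mathbb T^2\setminus\{0\}$ is controllable. Fix any dynamic feedback and any initial controller state. Start on the segment $x_1=-1/10$, $|x_2|\le1/10$. If all these solutions existed up to time $1/10$, one of them would end at the deleted point, by the intermediate value theorem. Thus no closed loop is complete.

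## 4. The Proofs of Main Results

We first construct a balanced triple from controllability. We then build the oscillator and prove Theorem 2.

**Lemma 4.** *If (2) is controllable, there is a smooth $h_0:B\to\mathcal C$ such that the affine system*

$$\dot x=f(x,h_0(x,\theta)),\qquad\dot\theta=v \tag{7}$$

*is controllable on $B$. If (2) has no clock, then $h_0$ can be chosen so that $\Sigma_{h_0}$ has none.*

*Proof.* We first find a locally finite, at most countable family of compact sets $C_i\subset M$, and values $u_i\in\mathcal C$, such that (2) remains controllable when only these values are allowed and $u_i$ is used only in $C_i$.

By (4), there is a relatively compact open set $U_0$, any two points of which can be joined within a fixed compact set using a fixed finite set of control values. Extend $U_0$ to an exhaustion of $M$ by relatively compact open sets with $\overline U_j\subset U_{j+1}$. Put $U_j=\emptyset$ for $j<0$.

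Let $j\ge0$ and $q\in\overline U_{j+1}\setminus U_j$. Take a trajectory from $U_0$ to $q$. If $j\ge1$, discard the part before its last visit to $\overline U_{j-1}$. What remains starts in $U_j$ and avoids $\overline U_{j-2}$. The same is true of the trajectories with this control that end near $q$.

By compactness, every point of $\overline U_{j+1}\setminus U_j$ is reached from $U_j$ using a fixed finite set of control values, within a compact set disjoint from $\overline U_{j-2}$. The same argument in reversed time steers these points back to $U_j$. The union over $j$ gives the required family $(C_i,u_i)$.

Fix $u_*\in\mathcal C$ and choose:

- smooth paths $\gamma_i:[0,1]\to\mathcal C$ from $u_*$ to $u_i$;
- smooth $\chi_i:M\to[0,1]$, equal to $1$ on $C_i$, with locally finite supports;
- smooth $\psi_i:\mathbb T\to[0,1]$ that attain the value $1$ and have disjoint supports in $(0,1/2)$.

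Put $h_0(x,\theta)=\gamma_i(\chi_i(x)\psi_i(\theta))$ if $\theta\in\operatorname{supp}\psi_i$, and $h_0=u_*$ for all other $\theta$. Local finiteness makes $h_0$ smooth, and $\Sigma_{h_0}$ is controllable.

Any clock of $\Sigma_{h_0}$ satisfies $\kappa(e^{tV}x)=\kappa(x)+\sum t_i$. By (F2), all its clocks have the same differential. Suppose that it has a clock $\kappa$ while (2) has none. Choose $(x',u')$ with $d\kappa(f(x',u'))\ne1$. Add the pair $(\{x'\},u')$ to the family, using a bump supported in $(1/2,1)$. A clock of the enlarged system would be a clock of the old one. It would then have differential $d\kappa$, which is impossible at $x'$.

Finally, controllability of (7) is the integrator theorem of [1] with a periodic scalar input. We recall why it holds. Given $(x_0,\theta_0)$ and $(x_1,\theta_1)$, apply (F2) to $\Sigma_{h_0}$ and the points $x_0,x_1$. Let $n$ of the times vary in a small closed ball on which the endpoint map is an embedding. Replace each jump of $\theta$, including those from $\theta_0$ and to $\theta_1$, by a ramp of duration $\delta$. The new endpoint map converges uniformly to the old one as $\delta\to0$. By Brouwer degree, it takes the value $x_1$ for small $\delta$. ∎

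The next proof superposes admissible trajectories into cycles, in the spirit of Sullivan [18].

**Lemma 5.** *If (2) is controllable, it has a balanced triple $(h,v,\sigma)$ such that $\Sigma_h$ has no clock whenever (2) has none. In addition, the image of $\beta$ under $(x,h)$ can be placed in any weak neighborhood of the time average of a given periodic trajectory with piecewise constant control.*

*Proof.* Let $X_0$ be the drift of (7). Fix $b_0\in B$ and a regular loop of (7) at $b_0$, with fields $V_i=X_0+v_iY$ and with $U$ as in (4).

Let $\chi$ be a smooth probability measure, compactly supported in $U$ and positive at $b_0$. Pull $\chi\times\chi$ back by (4), and write the result as $\zeta_s(db)\,ds$. Define

$$\rho_i=\int ds\int_0^{t_i}\big(e^{rV_i}\circ e^{t_{i-1}V_{i-1}}\circ\dots\circ e^{t_1V_1}\big)_*\zeta_s\;dr .$$

These measures are nonnegative, smooth and compactly supported, because they are integrals of images of $\zeta_s$ under diffeomorphisms. The density of $\rho_1$ is positive at $b_0$. For smooth $\varphi$, integration along trajectories gives

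$$\sum_i\int V_i\varphi\,d\rho_i=\iint\big(\varphi(b')-\varphi(b)\big)\,d\chi(b)\,d\chi(b')=0 .$$

Thus $\rho=\sum\rho_i$ and $\eta=\sum v_i\rho_i$ satisfy

$$\int X_0\varphi\,d\rho+\int Y\varphi\,d\eta=0\qquad\text{for all }\varphi\in C_c^\infty(B). \tag{8}$$

Fix a smooth proper function $L\ge0$ on $M$. Take countably many such pairs whose sets $\{\rho>0\}$ cover $B$, and add them with positive weights. If the weights decrease fast enough, both series converge in $C^\infty_{\rm loc}$ and $\int(1+|X_0L|)\,d\rho<\infty$. After normalization, (8) holds with a smooth positive probability measure $\rho$.

By (8), the smooth field $X=X_0+(\eta/\rho)Y$ has zero divergence with respect to $\rho$. Each field of (7) is a smooth combination of $X$ and $Y$. By (F1) and Lemma 4, $B$ is therefore a single orbit of $\{X,Y\}$.

Write $\rho=q(x,\theta)\,\sigma\times d\theta$, where $\sigma$ is the marginal of $\rho$ on $M$. The map

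$$(x,\theta)\longmapsto\Big(x,\int_0^\theta q(x,\theta')\,d\theta'\Big)$$

is a diffeomorphism of $B$. It sends $\rho$ to $\sigma\times d\theta$ and $Y$ to a positive multiple of $Y$. In the new coordinates, $X$ defines a balanced triple. For each $x$, the maps $h(x,\cdot)$ and $h_0(x,\cdot)$ have the same image, so $\Sigma_h$ and $\Sigma_{h_0}$ have the same clocks.

For the last assertion, include in Lemma 4 the control values of the periodic trajectory, each paired with a compact neighborhood of that trajectory. Lift its initial point to $b_0\in B$, and fix a regular loop at $b_0$. Follow the periodic control $k$ times in (7), with ramps so short that the endpoint lies in $U$. Then return to $b_0$ by (4).

The result is again a regular loop. The return time is bounded independently of $k$. Hence, for large $k$ and short ramps, the time average of $(x,h_0)$ along this loop is close to the given one. As $\chi$ concentrates at $b_0$, the normalized measure $\sum\rho_i$ of this loop converges weakly to its time average. Use it as the first term of the series, and give the other terms small total mass. ∎

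We now define the oscillator. Let $\Lambda=(3+\sqrt5)/2$. Let $E^s$ and $E^u$ be the eigenlines of $A$ with eigenvalues $\Lambda^{-1}$ and $\Lambda$. The points of $\mathbb T^2$ lying in the images of both lines are called *homoclinic*. They form a nonzero $A$-invariant subgroup, and their orbits tend to $0$ in both time directions.

Fix a homoclinic point $\xi_*\ne0$, and put

$$O=\{0\}\cup\{A^k\xi_*:k\in\mathbb Z\},\qquad D=O+O .$$

The set $D$ is compact, countable and invariant, and it consists of homoclinic points. By Baire's theorem, its isolated points are dense in it. They fill infinitely many orbits. Otherwise $0$ would be the only accumulation point of $D$, whereas $\xi_*+A^k\xi_*\to\xi_*$.

Choose isolated points $\xi_1,\xi_2,\dots$ of $D$ on distinct orbits. They are nonzero, hence not periodic. Choose smooth functions $\chi_j\ge0$ on $\mathbb T^2$ with $\chi_j(\xi_j)=1$ and $D\cap\operatorname{supp}\chi_j=\{\xi_j\}$. Choose smooth $\alpha_j\ge0$ with support in $(0,1/j)$ and integral $1$. For $0\le r\le1$, put

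$$c(\xi,r)=1+\sum_{j\text{ odd}}\varepsilon_j\chi_j(\xi)\alpha_j(r),\qquad a_0(\xi,r)=\sum_{j\text{ even}}\varepsilon_j\chi_j(\xi)\alpha_j(r).$$

Here $\varepsilon_j>0$ is so small that the $j$th term has $C^j(Q)$-norm at most $2^{-j}$. Then $c$ and $a_0$ are smooth on $Q$, we have $1\le c\le2$, and $\varepsilon_j\to0$. Define

$$W=c^{-1}\partial_r,\qquad a=a_0/c,\qquad\nu=\text{const}\cdot c\,d\xi\,dr .$$

The field $W$ preserves $\nu$, and none of these objects depends on the system.

We need one more lemma, a standard form of Hopf's argument. Let $N$ be a complete Riemannian manifold with a smooth positive probability measure $\mu$. Let $S$ be a measure-preserving automorphism of a subset of full measure. Call $p,p'$ *forward close* if, for every compact $K\subset N$,

$$k^2d(S^kp,S^kp')\to0$$

as $k\to+\infty$ along those $k$ for which $S^kp\in K$ or $S^kp'\in K$. Define *backward close* in the same way, using $S^{-1}$.

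**Lemma 6.** *If $\psi$ is bounded and measurable for the Pinsker algebra of $S$, there is a set of full measure on which $\psi(p)=\psi(p')$ whenever $p,p'$ are forward close or backward close.*

*Proof.* Take a countable base of relatively compact balls with smooth boundary, and let $\mathcal P_j$ be generated by the first $j$ of them. The $\delta$-neighborhood of the boundary of each ball has measure $O(\delta)$. By Borel–Cantelli, for almost every $p$ and every ball, $S^kp$ is eventually at distance at least $k^{-2}$ from the boundary.

Two such points that are forward close therefore have the same $\mathcal P_j$-itinerary from some time on. Every function measurable for the tail algebra of $\mathcal P_j$ has a version that agrees at all such pairs. By (F3) and martingale convergence, $\psi$ is an almost everywhere limit of such functions. The backward statement follows by using $S^{-1}$. ∎

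*Proof of Theorem 2.* Put $N=B\times Q$ and $\tilde B=B\times\mathbb R$. The last coordinate $t$ of $\tilde B$ records physical time. Fix a complete metric on $M$, and use product metrics on $N$ and $\tilde B$. Then $\nabla Y=0$.

**Step 1. Choice of $\lambda$ and existence of solutions.** Let $(\omega_i)_{i\ge1}$ be a locally finite partition of unity on $M$ with compact supports. Choose $0<\delta_i\le1$ such that $\delta_i\omega_i(X+\partial_t)$ has $C^1$-norm at most $2^{-i-2}$. Put $1/\lambda=\sum\delta_i\omega_i$. Then $\lambda\ge1$, and

$$\tilde X=\lambda^{-1}(X+\partial_t)\quad\text{satisfies}\quad|\tilde X|\le\tfrac14,\quad|\nabla\tilde X|\le\tfrac14. \tag{9}$$

For compact $M$, a large constant $\lambda$ will do. Both $\tilde X$ and $Y$ are complete and preserve the locally finite measure $\tilde\beta=\lambda\beta\times dt$.

Each of the fields $X$, $\lambda aY$ and $\lambda W$ has zero divergence with respect to $\mu$. So the local flow $\phi_t$ of (5) preserves $\mu$. If $t_+(p)$ denotes the forward existence time, then for every $T>0$,

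$$\int_N\int_0^{\min(T,t_+(p))}|XL|(\phi_tp)\,dt\,d\mu(p)\le T\int|XL|\,d\beta<\infty .$$

Since $L$ is proper on $N$, almost no solution escapes in finite positive time. The same holds in negative time. Let $N_0$ be the invariant set, of full measure, of points whose solutions are global.

**Step 2. Holonomies.** Introduce a new time $s$ by $dt/ds=c/\lambda$. Then $dr/ds=1$, and $\tilde b=(x,\theta,t)$ obeys

$$\frac{d\tilde b}{ds}=c(z)\tilde X(\tilde b)+a_0(z)Y. \tag{10}$$

In this time the oscillator runs independently of the plant, and all solutions are global.

Let $\Phi_\xi$ be the map of $\tilde B$ defined by (10) along $z=(\xi,s)$, $0\le s\le1$. It preserves $\tilde\beta$. By (9) and Gronwall's inequality for the variational equation,

$$\operatorname{Lip}\Phi_\xi^{\pm1}\le e^{1/2},\qquad d_\infty\big(\Phi_\xi^{\pm1},\Phi_{\xi'}^{\pm1}\big)\le C\,d(\xi,\xi'), \tag{11}$$

where $d_\infty$ is the uniform distance. The same bounds hold at intermediate times.

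Let $\Phi^k_\xi$, $k\in\mathbb Z$, be the cocycle over $A$ generated by these maps. Thus $\Phi_\xi^k=\Phi_{A^{k-1}\xi}\circ\dots\circ\Phi_\xi$ for $k>0$. For $w\in E^s$, define

$$H_{\xi,w}=\lim_{k\to+\infty}(\Phi^k_{\xi+w})^{-1}\circ\Phi^k_\xi .$$

By (11), consecutive terms differ uniformly by at most $C(e^{1/2}/\Lambda)^k|w|$. Since $e^{1/2}<\Lambda$, the limit exists, is jointly continuous in $(\xi,w,\tilde b)$, and satisfies $d_\infty(H_{\xi,w},\mathrm{id})\le C|w|$. Testing against compactly supported continuous functions shows that it preserves $\tilde\beta$.

The identity $\Phi^k_{\xi+w}\circ H_{\xi,w}=H_{A^k\xi,A^kw}\circ\Phi^k_\xi$ gives

$$d\big(\Phi^k_{\xi+w}H_{\xi,w}\tilde b,\ \Phi^k_\xi\tilde b\big)\le C\Lambda^{-k}|w|\qquad(k\ge0). \tag{12}$$

For $w\in E^u$, define $H_{\xi,w}$ by letting $k\to-\infty$. It has the corresponding properties.

**Step 3. Pinsker functions are invariant under the holonomies.** Let $\psi:N\to[0,1]$ be measurable for the Pinsker algebra of $\phi_1$. Put

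$$\pi(\xi,b,t)=\phi_{-t}\big(b,(\xi,0)\big),\qquad G_\xi(b,t)=\psi(\pi(\xi,b,t)).$$

The section $r=0$ is transverse to (5) and meets every trajectory in $N_0$. Its intersection with the invariant null set $N\setminus N_0$ is null in the section. Hence $\pi$ is defined almost everywhere, is a local diffeomorphism on its domain, and covers $N_0$. By the definition of the time coordinate,

$$G_{A\xi}\circ\Phi_\xi=G_\xi\quad\text{for almost every }\xi. \tag{13}$$

Here and below, functions on $\tilde B$ are identified when they agree almost everywhere.

Fix $w\in E^s$, and suppose that $p=\pi(\xi,\tilde b)$ and $p'=\pi(\xi+w,H_{\xi,w}\tilde b)$ lie in $N_0$. We claim that they are forward close for $\phi_1$.

Let $t(s)$ and $t'(s)$ be the time coordinates of the two solutions of (10). By (11) and (12),

$$d\big(\phi_{t(s)}p,\phi_{t'(s)}p'\big)+|t(s)-t'(s)|=O(\Lambda^{-s}).$$

For each large integer $k$ there is $s_k$ with $t(s_k)=k$, because $p\in N_0$. Since $dt/ds\le2$, we have $s_k\ge k/2-O(1)$. If $\phi_kp$ lies in a compact set $K$, then $\phi_{t'(s_k)}p'$ lies close to $K$, where the field (5) is bounded. It follows that $d(\phi_kp,\phi_kp')=O(\Lambda^{-k/2})$. Exchanging $p$ and $p'$ proves the claim. For $w\in E^u$, the points are backward close for the same reason.

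The map $(\xi,\tilde b)\mapsto(\xi+w,H_{\xi,w}\tilde b)$ preserves measure. Lemma 6 therefore gives, for each $w\in E^s\cup E^u$,

$$G_{\xi+w}\circ H_{\xi,w}=G_\xi\quad\text{for almost every }\xi. \tag{14}$$

**Step 4. Continuity in $\xi$.** We use the following fact, which follows by approximation with continuous functions.

(∗) If $G_j\to G$ in $L^1_{\rm loc}(\tilde\beta)$ and $H_j\to H$ locally uniformly, where the maps $H_j$ and $H$ are continuous and preserve $\tilde\beta$, then $G_j\circ H_j\to G\circ H$ in $L^1_{\rm loc}$.

By (14) and Fubini's theorem, there is $\xi_0$ such that, for almost every $(w,w')\in E^s\times E^u$,

$$G_{\xi_0+w+w'}=G_{\xi_0}\circ H_{\xi_0+w,-w}\circ H_{\xi_0+w+w',-w'} .$$

The right side is continuous in $(w,w')$ by (∗). Since $E^s\oplus E^u=\mathbb R^2$, the map $\xi\mapsto G_\xi\in L^1_{\rm loc}$ has a continuous version. For this version, (13) and (14) hold for every $\xi$.

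**Step 5. The homoclinic orbits recover both vector fields.** We have $\Phi_\xi=\Phi_0=e^{\tilde X}$ at every point of $D$ other than the $\xi_j$. Hence the holonomy from $0$ to $\xi_j$ along $E^u$ is the identity. So is the holonomy from $0$ to $A\xi_j$ along $E^s$.

By (14), $G_{\xi_j}=G_{A\xi_j}=G_0$. By (13), $G_0$ is then invariant under $\Phi_0$ and $\Phi_{\xi_j}$, and thus under

$$R_j=\Phi_0^{-1}\circ\Phi_{\xi_j}.$$

Fix $\tau>0$ and put $k_j=\lfloor\tau/\varepsilon_j\rfloor$. For odd $j$ we have $R_j=e^{\varepsilon_j\tilde X}$, so $R_j^{k_j}\to e^{\tau\tilde X}$.

For even $j$, the map $R_j$ is the time-one map of the field $\varepsilon_j\alpha_j(s)Y_s$, where $Y_s=(e^{-s\tilde X})_*Y$. After reparametrization, $R_j^{k_j}$ is the flow over a time $k_j\varepsilon_j$ of a time-dependent field with values in $\{Y_s:0\le s\le1/j\}$. Since $Y_s\to Y$ locally uniformly as $s\to0$, we get $R_j^{k_j}\to e^{\tau Y}$ locally uniformly.

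By (∗), $G_0$ is invariant under the flows of both $\tilde X$ and $Y$.

**Step 6. Conclusion.** Put $\Gamma(b)=G_0(b,\cdot)\in L^1_{\rm loc}(\mathbb R)$, and let $(T_\tau\gamma)(t)=\gamma(t-\tau)$. A composition $e^{sV}$ of flows of $\pm X/\lambda$ and $\pm Y$ lifts to $\tilde B$. The lift increases $t$ by a smooth amount $\Theta(s,b)$. Step 5 gives, for each $s$ and almost every $b$,

$$\Gamma(e^{sV}b)=T_{\Theta(s,b)}\Gamma(b). \tag{15}$$

By (B3), this symmetric family is controllable. Take a regular loop of it at any point of $B$, and use the coordinates (4). By Fubini's theorem, there is $b\in U$ for which (15) holds for almost all values of the free times. So $\Gamma$ agrees almost everywhere on $U$ with a continuous map.

We may therefore take $\Gamma$ continuous on $B$, and then (15) holds everywhere. In particular, all the functions $\Gamma(b)$ are translates of one function $\gamma$. Let $P$ be the closed group of periods of $\gamma$.

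*Case 1: $P=\mathbb R$.* Then $G_0$ is constant. By (14), every $G_\xi$ is the same constant, so $\psi$ is constant.

*Case 2: $P$ is discrete.* Define $\kappa:B\to\mathbb R/P$ by $\Gamma(b)=T_{\kappa(b)}\gamma$. Equation (15) becomes

$$\kappa(e^{sV}b)=\kappa(b)+\Theta(s,b).$$

By (4), $\kappa$ is smooth. Differentiating gives $Y\kappa=0$ and $X\kappa=1$. Thus $\kappa$ depends only on $x$ and increases at unit speed along (5). Poincaré recurrence excludes $P=\{0\}$, so $\kappa$ is a clock of $\Sigma_h$.

The function $t-\kappa(x)$ is preserved by every $\Phi_\xi$, and hence by every holonomy. By (14), $G_\xi(b,t)=\gamma(t-\kappa(x))$ for all $\xi$. This means that $\psi=\gamma(-\kappa(x))$ almost everywhere.

We have shown that every bounded Pinsker function is either constant or a function of a clock of $\Sigma_h$. A flow-invariant function of a clock is constant, so (5) is ergodic. The Pinsker algebra contains no nonconstant function of $z$, so the entropy is positive. If $\Sigma_h$ has no clock, the Pinsker algebra is trivial. ∎

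*Proof of Theorem 1.* If (2) is controllable, it is accessible, and Lemma 5 and Theorem 2 give all the existence assertions.

Conversely, suppose that (2) is accessible and has an ergodic feedback. Since $\mu$ has full support, almost every forward trajectory is dense. Given $x_0$ and $x_1$, some smooth control therefore steers a point of $R(x_0)$ into the interior of $R^-(x_1)$. A sufficiently close piecewise constant control does the same. Hence $x_1\in R(x_0)$.

Finally, suppose that (2) has a clock $\kappa$ with values in $\mathbb R/T\mathbb Z$. Then $e^{2\pi i\kappa/T}$ is an eigenfunction of nonzero frequency for every closed loop, which rules out mixing. ∎

*Proof of Corollary 3.* For necessity, let $\alpha(x)$ be the conditional mean of $u$ given $x$ under $\mu$. It is smooth, because $\mu$ is smooth and positive and the controller space is compact. Invariance of $\mu$ gives $\int(f_0+g\alpha)\varphi\,d\sigma=0$ for all $\varphi\in C^\infty(M)$, which is (6).

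For sufficiency, take $L=0$ if $M$ is compact, and put

$$\gamma(\theta)=(\sin2\pi\theta,\dots,\sin2\pi m\theta),\qquad\epsilon=\Big(1+\sum_i(g_iL)^2\Big)^{-1},$$

$$h=\alpha+\epsilon\gamma(\theta),\qquad v=-\int_0^\theta\operatorname{div}_\sigma\big(\epsilon\,g\gamma(\theta')\big)\,d\theta' .$$

Since $\gamma$ has mean zero, $v$ is periodic in $\theta$. Condition (B1) follows from (6). Condition (B2) holds because each $\epsilon\,g_iL$ is bounded.

Modulo $Y$, the brackets $\operatorname{ad}_Y^kX$ equal $\epsilon\,g\gamma^{(k)}(\theta)$ for $k\ge1$. At each $\theta$, the vectors $\gamma^{(k)}(\theta)$ span $\mathbb R^m$, because $\gamma$ is analytic and lies in no affine hyperplane. So the fields $g_i$, and then also $f_0$, are tangent to the orbits of $\{X,Y\}$. By (F1) and the hypothesis, (B3) holds.

A clock of $\Sigma_h$ satisfies $d\kappa(g_i)=0$ and $d\kappa(f_0)=1$, so it is a clock of (1). Theorem 2 now gives the result. ∎

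**Remark 1.** Invariance under stable and unstable holonomies is a classical route to ergodicity of skew products, going back to Brin and Pesin [19]. Step 4 follows the continuity argument used by Avila and Viana [20]. Two additions make this method apply to arbitrary control systems. The feedback $\lambda(x)$ gives the uniform bounds (11), whatever the growth of $f$. The vanishing pulses on homoclinic orbits recover the full flows of $\tilde X$ and $Y$, so that no bracket condition is needed.

**Remark 2.** A number of controller states that suffices for all systems must be at least two. Indeed, for $\dot x=u$ on $\mathbb R$, a controller with at most one state gives a flow on the line, the plane or the cylinder. No such flow is ergodic for a smooth positive probability measure, by monotonicity on the line and by Poincaré–Bendixson theory in the other two cases.

## 5. Conclusion

An accessible smooth system is globally controllable exactly when some smooth dynamic feedback makes it ergodic, and a clock is then the only obstruction to mixing. An angular integrator and one universal three-dimensional oscillator suffice for every such system. For controllable affine systems on compact manifolds, a linear equation describes the densities attainable with a compact controller. The proof gives no rate of mixing, and it leaves open whether two or three controller states always suffice.
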